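\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}

\title{Undetectable Risk Premia: A Lower Bound for Subset Inference in Term Structure Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a $K$-factor affine term structure model, the subset factor Anderson-Rubin test of Kleibergen and Kong (2025) spends $K$ degrees of freedom on the prices of risk where projection spends $K^2$. We show that, apart from a constant factor, no procedure keeps this saving if it must be valid for all stable factor dynamics. For large $K$, a sample size $T\gg K$ and factors started at zero, we construct a Gaussian model with constant risk premia that no test can tell apart from a mixture of models in which one price of risk varies with noncentrality at least $(1/3-o(1))K^2$. Pointwise asymptotics put the detection boundary at order $\sqrt K$. The example allows arbitrarily strong loadings and known pricing parameters. With a stationary start and $T$ large given $K$, every uniformly valid confidence interval for a single diagonal risk price coefficient is, in some model, at least of order $K$ standard errors wide. Both orders are attained when the pricing parameters are known.
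\end{abstract}

\section{Introduction}

In the dynamic affine term structure model of Adrian et al.\ (2013), the time variation of bond risk premia is governed by a $K\times K$ matrix $\Lambda_1$. Empirical questions usually concern a small part of it, such as the row which says whether the price of level risk moves. Kleibergen and Kong (2025) test such a row with the subset factor Anderson-Rubin (sFAR) statistic. With $N$ returns and a Kronecker covariance structure, they bound its limiting distribution by $\chi^2(K(N-K)+K)$, however weak the factors are. Projection uses $\chi^2(K(N-K)+K^2)$. Their result builds on Guggenberger et al.\ (2012), whose critical values have been lowered further by Guggenberger et al.\ (2019) and Hoekstra and Windmeijer (2026).

The sFAR bound holds the vector autoregression (VAR) of the factors fixed as the sample grows. Yield factors are very persistent, and this is known to distort inference on risk premia (Bauer et al.\ (2012), Bauer and Hamilton (2018)). One would therefore like a subset procedure that is valid uniformly over the factor dynamics as well. Uniform procedures exist for scalar autoregressions (Mikusheva (2007)) and for VARs without nontrivial Jordan blocks near the unit circle (Holberg and Ditlevsen (2023)). We ask how much of the gain over projection can survive when every stable VAR is allowed.

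At most a constant factor survives. For large $K$ and $T/K$ and a fixed initial condition, we exhibit alternatives of noncentrality about $K^2/3$, confined to one row of $\Lambda_1$, against which no test has nontrivial average power. If $K\ll T\ll K^2$, they make an excess return almost perfectly predictable in sample. For a stationary initial condition and large $T$, we show that a single coefficient cannot be located to within less than a multiple of $K$ standard errors. These bounds apply to all procedures, so neither bias correction nor the bootstrap avoids them. In contrast to Dufour (1997), they do not come from weak loadings. They hold even if the distribution of the returns given the factors is known, and in that case we show that their order is exact.

Several earlier results are related. Least squares biases grow with the dimension of a unit root VAR (Abadir et al.\ (1999)), and the Dickey-Fuller $t$-ratio grows like $\sqrt K$ with $K$ trend regressors (Phillips (2002)). These are properties of particular statistics. Moon et al.\ (2007) show that incidental trends lower the power envelope of panel unit root tests, and trends play a similar role here. Near observational equivalence (Blough (1992), Faust (1996)) rules out useful inference on unit roots in richer classes of processes. In a VAR(1) useful inference is possible, and the question is its cost. Tsiamis and Pappas (2021) prove exponential lower bounds for learning weakly excited linear systems in an unweighted norm. Weak excitation inflates the usual standard errors, whereas our bounds are measured in units of those standard errors. We know of no earlier bound for all procedures that exceeds the classical orders in this metric over stable VARs.

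Our construction was suggested by the inconsistency of least squares under a repeated explosive root (Phillips and Magdalinos (2013)) and by the link between Bode's integral and feedback coding (Elia (2004)). We obtain a similar effect without any explosive root. The complementary upper bound follows the small-ball and mixture arguments of Simchowitz et al.\ (2018), Sarkar and Rakhlin (2019) and Abbasi-Yadkori et al.\ (2011), with an interpolation step that removes the dependence on $T$.

Section 2 sets out the model. Section 3 bounds the power of tests on a row of $\Lambda_1$, and Section 4 bounds the length of confidence intervals for one element. Section 5 shows that the orders are attained. Section 6 concludes, and the Appendix contains the proofs.

Our notation is as follows: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ the Frobenius norm and $\TV$ the total variation distance; $\iota_j$ is the $j$-th unit vector, and $L_m$ is the $m\times m$ matrix with ones just below the diagonal and zeros elsewhere. On $\R^T$, $P_n$ projects onto the polynomials in time of degree less than $n$, and $M_n=I_T-P_n$.

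\section{The term structure model and the sFAR statistic}

\begin{assumption}\label{as}
(a) For $t=0,\dots,T-1$, the $K$ factors and the $N$ excess returns satisfy
\[
X_{t+1}=\mu+\Phi X_t+v_{t+1},\qquad
r_{t+1}=c+\beta(\Lambda_1X_t+v_{t+1})+e_{t+1}.
\]
All eigenvalues of $\Phi$ lie in the open unit disk. The errors $(v_t',e_t')'$ are i.i.d.\ $N(0,\operatorname{diag}(\Sigma_v,\Sigma_e))$, with $\Sigma_v$ and $\Sigma_e$ positive definite, and are independent of $X_0$.

(b) Either $X_0$ is nonrandom (fixed start), or it has the stationary distribution of the VAR (stationary start).
\end{assumption}

The intercept $c$ is unrestricted, which corresponds to the use of demeaned returns in Kleibergen and Kong (2025). With $\Phi^Q=\Phi-\Lambda_1$,
\[
r_{t+1}=(c-\beta\mu)+\beta(X_{t+1}-\Phi^QX_t)+e_{t+1}.
\]
We call $\psi=(c-\beta\mu,\beta,\Phi^Q,\Sigma_e)$ the \emph{pricing parameters}. They determine the law of the returns given the factors. Among models with the same $\psi$, the returns therefore add no information to the factors; compare Joslin et al.\ (2011). Our lower bounds hold $\psi$ fixed, so they also apply when $\psi$ is unknown.

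Let $\lambda_1'$ be the first row of $\Lambda_1$ and $\lambda_{11}$ its first element. Let $\hat\Phi$ and $\hat\Sigma_v=T^{-1}\sum\hat v_t\hat v_t'$ come from least squares with an intercept, and let $G=\sum_{t=0}^{T-1}\bar X_t\bar X_t'$ for the demeaned factors $\bar X_t$. When $\psi$ is known, $\Lambda_1$ is estimated by $\hat\Lambda_1=\hat\Phi-\Phi^Q$. Define
\[
\|\lambda\|_T^2=\frac{\lambda'G\lambda}{\hat\Sigma_{v,11}},\qquad
\ell_T(\lambda)=T\log\Big(1+\frac{\|\lambda\|_T^2}{T}\Big),\qquad
\se^2=\hat\Sigma_{v,11}(G^{-1})_{11}.
\]
Here $\|\lambda_1\|_T^2$ is the sample noncentrality for testing $\lambda_1=0$, and $\se$ is the usual standard error of $\hat\lambda_{11}$. Up to a constant and a pricing error, $\lambda_1'X_t+v_{1,t+1}$ is the excess return on a unit exposure to the first factor. If $R^2$ is the predictable share of its sample variance, with the residual variance estimated by $\hat\Sigma_{v,11}$, then $\ell_T(\lambda_1)=-T\log(1-R^2)$. We always have $\ell_T(\lambda)\le\|\lambda\|_T^2$, with near equality when both are small relative to $T$.

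The link with the sFAR test is clearest in the \emph{benchmark case} where $N=K$, $\beta$ is nonsingular and the pricing errors vanish. The returns then reveal $\psi$. With the homoskedastic covariance estimator, the factor Anderson-Rubin statistic equals $\tr[\hat\Sigma_v^{-1}(\hat\Lambda_1-\Lambda_1)G(\hat\Lambda_1-\Lambda_1)']$. Minimizing it over the other rows gives
\begin{equation}\label{sfar}
\mathrm{sFAR}(\lambda_1)=\|\hat\lambda_1-\lambda_1\|_T^2 .
\end{equation}
The subset test compares (\ref{sfar}) with $\chi^2(K)$, and the projection test compares it with $\chi^2(K^2)$. For fixed factor dynamics and $T\to\infty$, the subset test detects any noncentrality that is large relative to $\sqrt K$.

\section{A lower bound for tests of time-varying risk premia}

A \emph{mixture} of models draws the parameters from a prior and then draws the data. Total variation distances refer to the law of the data.

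\begin{proposition}\label{main}
For every $\epsilon>0$ there is a $K_0$ such that the following holds for all $K\ge K_0$, $T\ge K_0K$ and all $N$, $\beta$ and $\Sigma_e$. There are a model $\PP_0$ with $\Lambda_1=0$ and $\Sigma_v=I_K$, and a mixture $\PP_1$ of models in which only the first row of $\Lambda_1$ is nonzero. All these models satisfy Assumption \ref{as} with $X_0=0$ and have the same pricing parameters, and

(a) $\TV(\PP_0,\PP_1)\le\epsilon$;

(b) with $\PP_1$-probability at least $1-\epsilon$, both $\ell_T(\lambda_1)$ and $\ell_T(\hat\lambda_1)$ are at least $(\frac13-\epsilon)K^2$.
\end{proposition}

\begin{proof} See Appendix. \end{proof}

\begin{corollary}\label{cor}
In the setting of Proposition \ref{main}:

(a) A test with rejection probability at most $\alpha$ under $\PP_0$ has power at most $\alpha+\epsilon$ against $\PP_1$.

(b) A confidence set for $\lambda_1$ with coverage at least $1-\alpha$ in each of the models has squared $\|\cdot\|_T$-diameter at least $(\frac13-\epsilon)K^2$, with $\PP_0$-probability at least $1-2\alpha-3\epsilon$.

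(c) Under $\PP_0$, the statistic (\ref{sfar}) at the true value is at least $(\frac13-\epsilon)K^2$ with probability at least $1-2\epsilon$.
\end{corollary}

\begin{proof}
Parts (a) and (c) are immediate. For (b), under $\PP_1$ the set contains $\lambda_1$ with probability at least $1-\alpha$ and contains $0$ with probability at least $1-\alpha-\epsilon$. Its diameter is thus as claimed with $\PP_1$-probability at least $1-2\alpha-2\epsilon$. This event depends on the data only, so its probability under $\PP_0$ is smaller by at most $\epsilon$.
\end{proof}

In the benchmark case and for large $K$, the projection set has diameter about $2K$ and the subset set has diameter about $2\sqrt K$. Part (b) shows that a uniformly valid set improves on projection under $\PP_0$ by a factor of at most about $\sqrt{12}$, rather than $\sqrt K$. By part (c), the worst-case size of the subset test tends to one with $K$. This does not contradict Kleibergen and Kong (2025), whose limit keeps $\Phi$ fixed.

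Part (a) covers every test of $\lambda_1=0$ and every test of $\Lambda_1=0$. The alternatives that escape them have, with high probability,
\[
R^2\ \ge\ 1-\exp\{-(\tfrac13-\epsilon)K^2/T\}.
\]
Detecting any fixed level of predictability $R^2<1$ in one return therefore takes a sample of order $K^2$.

\subsection{The least favorable factors}

The null model is a small stable perturbation of the following one. The return $u_t$ on the first factor is white noise. The first $m$ factors are its iterated partial sums. The remaining $n-1=K-m$ factors span, together with the constant, the polynomial trends of degree less than $n$.

A linear combination of the partial sums can be chosen so that subtracting it from $u_t$ leaves exactly
\[
\text{white noise of variance }\sigma^2<1\quad+\quad\text{an independent Gaussian series }g_t .
\]
For a suitable choice, $g_t$ is so smooth that it is almost a polynomial of degree less than $n$. We replace it by that polynomial and treat the polynomial's coefficients as parameters. This gives a stable VAR in which $u_t$ has unpredictable variance $\sigma^2$ only, while the law of the data hardly changes. A product of Chebyshev filters makes $T\log\sigma^{-2}$ as large as $2nm-m^2$ to first order. The choice $m=K/3$ gives $K^2/3$.

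\section{Confidence intervals for individual risk premia}

Proposition \ref{main} concerns a whole row, and its trends arise from a start far from the stationary mean. The next result shows that the loss of precision remains for a single coefficient and strictly stationary factors, at every value of the pricing parameters.

\begin{proposition}\label{entry}
For every $\epsilon>0$ there are $c_\epsilon>0$ and $K_0$ such that the following holds for $K\ge K_0$ and all $T$ that are large enough given $K$ and $\epsilon$. Fix any $\psi$, and consider the class of all models that satisfy Assumption \ref{as} with a stationary start and pricing parameters $\psi$.

(a) If an interval covers $\lambda_{11}$ with probability at least $1-\alpha$ throughout the class, then in some model of the class its length is at least $c_\epsilon K\,\se$ with probability at least $1-2\alpha-\epsilon$.

(b) For every estimator $\tilde\lambda_{11}$ there is a model in the class in which $|\tilde\lambda_{11}-\lambda_{11}|\ge c_\epsilon K\,\se$ with probability at least $\frac12-\epsilon$.
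\end{proposition}

\begin{proof} See Appendix. \end{proof}

Kleibergen and Kong (2025) obtain intervals for single coefficients by projecting the sFAR set for a row. In the benchmark case these have half-length about $\sqrt K\,\se$, and one might hope to shorten them to a fixed multiple of $\se$. Proposition \ref{entry} shows that uniform validity requires them to be longer in the worst case. The required order $K\,\se$ is the one obtained by projecting from all $K^2$ coefficients.

\section{Sharpness of the bounds}

\begin{proposition}\label{upper}
For every $\alpha\in(0,1)$ there is a constant $C_\alpha$, depending on $\alpha$ only, such that under Assumption \ref{as}, with either start and $T\ge12(K+1)$,
\[
\PP\big(\ell_T(\hat\lambda_1-\lambda_1)>C_\alpha K^2\big)\le\alpha .
\]
\end{proposition}

\begin{proof} See Appendix. \end{proof}

Suppose that $\psi$ is known. The test that rejects $\lambda_1=0$ when $\ell_T(\hat\lambda_1)>C_\alpha K^2$ has size at most $\alpha$. Since $\ell_T(a+b)\le4\max\{\ell_T(a),\ell_T(b)\}$, the probability that it accepts while $\ell_T(\lambda_1)>4C_\alpha K^2$ is at most $\alpha$ in every model. The detection boundary over the models of Assumption \ref{as} thus has exact order $K^2$ on the $\ell_T$ scale.

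For $T\ge C_\alpha K^2$, the bound $\ell_T\le C_\alpha K^2$ implies $\|\cdot\|_T^2\le2C_\alpha K^2$. The interval $\hat\lambda_{11}\pm\sqrt{2C_\alpha}\,K\,\se$ then has coverage at least $1-\alpha$, which matches Proposition \ref{entry}.

\section{Conclusion}

Subset tests on risk premia save degrees of freedom under arbitrarily weak identification, but the saving cannot be made uniform over stable factor dynamics. In the worst case, inference on one row of $\Lambda_1$, or on one diagonal element, costs the order of $K^2$ degrees of freedom. Sharper uniform inference needs restrictions on the VAR beyond stability.

Our bounds are large-$K$ statements and do not quantify the loss in a given five-factor model. We have not determined the best constant, which may exceed $1/3$. We also leave open whether the power bound for the point null $\Lambda_1=0$ holds with a stationary start. For that start we prove the bounds on intervals and estimators.

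\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Abadir, K. M., K. Hadri and E. Tzavalis (1999). The influence of VAR dimensions on estimator biases. \emph{Econometrica} 67, 163--181.
\item Abbasi-Yadkori, Y., D. P\'al and C. Szepesv\'ari (2011). Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems} 24.
\item Adrian, T., R. K. Crump and E. Moench (2013). Pricing the term structure with linear regressions. \emph{Journal of Financial Economics} 110, 110--138.
\item Bauer, M. D. and J. D. Hamilton (2018). Robust bond risk premia. \emph{Review of Financial Studies} 31, 399--448.
\item Bauer, M. D., G. D. Rudebusch and J. C. Wu (2012). Correcting estimation bias in dynamic term structure models. \emph{Journal of Business and Economic Statistics} 30, 454--467.
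\item Blough, S. R. (1992). The relationship between power and level for generic unit root tests in finite samples. \emph{Journal of Applied Econometrics} 7, 295--308.
\item Chan, N. H. and C. Z. Wei (1988). Limiting distributions of least squares estimates of unstable autoregressive processes. \emph{Annals of Statistics} 16, 367--401.
\item Dufour, J.-M. (1997). Some impossibility theorems in econometrics with applications to structural and dynamic models. \emph{Econometrica} 65, 1365--1387.
\item Elia, N. (2004). When Bode meets Shannon: control-oriented feedback communication schemes. \emph{IEEE Transactions on Automatic Control} 49, 1477--1488.
\item Faust, J. (1996). Near observational equivalence and theoretical size problems with unit root tests. \emph{Econometric Theory} 12, 724--731.
\item Guggenberger, P., F. Kleibergen and S. Mavroeidis (2019). A more powerful subvector Anderson Rubin test in linear instrumental variables regression. \emph{Quantitative Economics} 10, 487--526.
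\item Guggenberger, P., F. Kleibergen, S. Mavroeidis and L. Chen (2012). On the asymptotic sizes of subset Anderson-Rubin and Lagrange multiplier tests in linear instrumental variables regression. \emph{Econometrica} 80, 2649--2666.
\item Hoekstra, J. and F. Windmeijer (2026). Best feasible conditional critical values for a more powerful subvector Anderson-Rubin test. arXiv:2601.17843.
\item Holberg, C. and S. Ditlevsen (2023). Uniform inference for cointegrated vector autoregressive processes. arXiv:2306.03632.
\item Joslin, S., K. J. Singleton and H. Zhu (2011). A new perspective on Gaussian dynamic term structure models. \emph{Review of Financial Studies} 24, 926--970.
\item Kleibergen, F. and L. Kong (2025). Identification robust inference for the risk premium in term structure models. \emph{Journal of Econometrics} 248, 105728. arXiv:2307.12628.
\item Mikusheva, A. (2007). Uniform inference in autoregressive models. \emph{Econometrica} 75, 1411--1452.
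\item Moon, H. R., B. Perron and P. C. B. Phillips (2007). Incidental trends and the power of panel unit root tests. \emph{Journal of Econometrics} 141, 416--459.
\item Phillips, P. C. B. (2002). New unit root asymptotics in the presence of deterministic trends. \emph{Journal of Econometrics} 111, 323--353.
\item Phillips, P. C. B. and T. Magdalinos (2013). Inconsistent VAR regression with common explosive roots. \emph{Econometric Theory} 29, 808--837.
\item Sarkar, T. and A. Rakhlin (2019). Near optimal finite time identification of arbitrary linear dynamical systems. \emph{International Conference on Machine Learning}.
\item Simchowitz, M., H. Mania, S. Tu, M. I. Jordan and B. Recht (2018). Learning without mixing: towards a sharp analysis of linear system identification. \emph{Conference on Learning Theory}.
\item Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.
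\item Tsiamis, A. and G. J. Pappas (2021). Linear systems can be hard to learn. \emph{IEEE Conference on Decision and Control}.
\end{list}}

\appendix
\section{Appendix: Proofs}

\subsection{Intermediate results for the lower bounds}

Label the coordinates of $\R^T$ by $t=0,\dots,T-1$. Let $S$ be the partial sum matrix, with ones strictly below the diagonal and zeros elsewhere, and let $J=S+\frac12I_T$. Let $1\le m\le n<T$, and let $k$ be a real polynomial of degree $m$. Then
\[
b(z)=(z-1)^m\,k\Big(\frac1{z-1}+\frac12\Big)
\]
is a real polynomial of degree at most $m$ with $b(1)\ne0$. By the Fej\'er-Riesz theorem there are $\sigma>0$ and a monic real polynomial $p$ of degree $m$, with all roots in the open unit disk, such that
\begin{equation}\label{fr}
|p(z)|^2=\sigma^2\big(|z-1|^{2m}+|b(z)|^2\big),\qquad |z|=1 .
\end{equation}
Define $a=(a_1,\dots,a_m)'$, $H$ and $\delta$ by
\[
p(z)=(z-1)^m-\sum_{j=1}^ma_j(z-1)^{m-j},\quad
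H=\Big(I_T-\sum_{j=1}^ma_jS^j\Big)^{-1},\quad
\delta=\|M_nk(J)\|_F .
\]
By Jensen's formula, $\log|p|$ and $\log|z-1|$ integrate to zero over the circle. Taking logarithms in (\ref{fr}) and substituting $z=e^{i\nu}$, $\omega=2T\tan(\nu/2)$ gives
\begin{equation}\label{gain}
T\log\sigma^{-2}=\frac1\pi\int_0^\infty\frac{\log\big(1+|k(T/(i\omega))|^2\big)}{1+\omega^2/(4T^2)}\,d\omega .
\end{equation}
In particular $\sigma<1$.

\begin{proposition}\label{split}
(a) $\|H\|\le1/\sigma$, so $\Omega=H^{-1}H^{-1\prime}-\sigma^2I_T$ is positive semidefinite.

(b) If $g\sim N(0,\Omega)$, then $E\|M_ng\|^2=\sigma^2\delta^2$.

(c) Let $u$ be a centered Gaussian vector whose covariance is the Toeplitz matrix with symbol $\sigma^2|z-1|^{2m}/|p(z)|^2$. Then the law of $M_nu$ is within total variation $\delta^2$ of $N(0,M_n)$.
\end{proposition}

\begin{proof}
(a) Lower triangular Toeplitz matrices multiply like power series in $z^{-1}$, and $S$ corresponds to $1/(z-1)$. So $H$ is a finite section of the causal filter $(z-1)^m/p(z)$. This filter is analytic for $|z|\ge1$, and by (\ref{fr}) it has modulus at most $1/\sigma$ on the circle.

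(b) For a polynomial $f(z)=\sum_{j\le m}f_jz^j$, let $[f]$ be the $(T-m)\times T$ matrix with $([f]x)_t=\sum_jf_jx_{t+j}$. Then $[f][f]'$ is Toeplitz with symbol $|f|^2$. For $D=[(z-1)^m]$ we have $DS^j=[(z-1)^{m-j}]$, $0\le j\le m$. Hence $DH^{-1}=[p]$ and $Dk(J)=[b]$, and (\ref{fr}) gives
\[
D\Omega D'=\sigma^2Dk(J)k(J)'D'.
\]
The kernel of $D$ consists of the polynomials of degree less than $m\le n$. Thus $M_n$ is a left multiple of $D$, and we may replace $D$ by $M_n$ and take traces.

(c) The covariance is $I_T-V$, where $V$ is Toeplitz with symbol $|b|^2/(|z-1|^{2m}+|b|^2)$. The matrix $DVD'$ is Toeplitz with symbol at most $|b|^2$, so $\tr(M_nVM_n)\le\delta^2$ as in (b). We may assume $\delta<1$. The density of $M_nu$ relative to $N(0,M_n)$ is at most $\det(I_T-M_nVM_n)^{-1/2}\le(1-\delta^2)^{-1/2}$. The distance is therefore at most $1-(1-\delta^2)^{1/2}\le\delta^2$.
\end{proof}

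We next choose $k$ so that $\delta$ is small and (\ref{gain}) is large.

\begin{proposition}\label{filter}
There is an absolute constant $C$ such that, for $1\le m\le n/2$ and $n<T$, some real polynomial $k$ of degree $m$ has
\[
\delta\le e^{-\sqrt n},\qquad
T\log\sigma^{-2}\ge\frac{2nm-m^2-Cn^{3/2}}{1+n^2/T^2}.
\]
Moreover $k(0)=0$, and $k(s)$ is a polynomial in $s/T$ whose coefficients do not depend on $T$.
\end{proposition}

\begin{proof}
Write $J$ in the basis of orthonormal polynomials on $\{0,\dots,T-1\}$, indexed by degree. The matrix $J$ raises degrees by at most one, and $J+J'$ is the matrix of ones. In this basis $J$ is therefore tridiagonal, and it is skew-symmetric apart from its $(0,0)$ entry.

The monic orthogonal polynomials $\pi_l$ satisfy
\[
\frac{\|\pi_l\|^2}{\|\pi_{l-1}\|^2}=\frac{l^2(T^2-l^2)}{4(4l^2-1)};
\]
see Szeg\H{o} (1975, Section 2.8). As $J\pi_{l-1}$ has leading coefficient $1/l$, the $(l,l-1)$ entry of $J$ is $\frac12\{(T^2-l^2)/(4l^2-1)\}^{1/2}$. This is at most $T/(4j)$ for $l>j\ge1$. So $J_j=M_jJM_j$ is skew-symmetric with $\|J_j\|\le T/(2j)$. By tridiagonality, every polynomial $f$ of degree $r$ satisfies
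\begin{equation}\label{band}
M_{j+r}f(J)=M_{j+r}f(J_j)M_j .
\end{equation}

Choose integers $n-1=j_0>j_1>\dots>j_L=n-m$ such that $L$ and all gaps $r_l=j_{l-1}-j_l$ are $O(\sqrt n)$. Let $\mathcal C_r$ be the Chebyshev polynomial, $\mathcal C_r(\cos\phi)=\cos r\phi$, and put
\[
f_l(s)=i^{-r_l}\,\mathcal C_{r_l}(2ij_ls/T),\qquad
k(s)=e^{-\sqrt n}\,\frac sT\prod_{l=1}^Lf_l(s).
\]
These polynomials are real, and $k$ has degree $m$. The matrix $2ij_lJ_{j_l}/T$ is Hermitian with norm at most one, so $\|f_l(J_{j_l})\|\le1$. Using $M_nJ=M_nJM_{j_0}$ and then (\ref{band}) for each factor in turn gives $\delta\le e^{-\sqrt n}\|J\|_F/T\le e^{-\sqrt n}$.

Next, $|k(T/(i\omega))|=e^{-\sqrt n}\omega^{-1}\prod_l|\mathcal C_{r_l}(2j_l/\omega)|$. Fix one factor and drop its index; note that $n/2\le j<n$. We have $\mathcal C_r(x)\ge\frac12\exp(r\operatorname{arccosh}x)$ for $x\ge1$, and $\int_0^1\operatorname{arccosh}(1/x)\,dx=\pi/2$. Thus
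\[
\int_0^{2j}\log|\mathcal C_r(2j/\omega)|\,d\omega\ge\pi jr-2j\log2 .
\]
On $[2j,2n]$ the integrand is nonpositive, and the substitution $\omega=2j/\cos\phi$ has derivative at most $2n^2/j\le4n$. Thus
\[
\int_{2j}^{2n}\log|\mathcal C_r(2j/\omega)|\,d\omega\ge4n\int_0^{\pi/2}\log|\cos r\phi|\,d\phi=-2\pi n\log2 .
\]
Restrict (\ref{gain}) to $[0,2n]$, bound the denominator by $1+n^2/T^2$, and then use $\log(1+|k|^2)\ge2\log|k|$. This gives
\[
(1+n^2/T^2)\,T\log\sigma^{-2}\ge\sum_l2j_lr_l-O(n^{3/2}).
\]
Finally, $\sum_l2j_lr_l=j_0^2-j_L^2-\sum_lr_l^2=2nm-m^2-O(n^{3/2})$.
\end{proof}

\subsection{Proof of Proposition \ref{main}}

It suffices to argue along an arbitrary sequence with $K\to\infty$ and $T/K\to\infty$. Take $m=\lfloor K/3\rfloor$, $n=K+1-m$ and $k$ from Proposition \ref{filter}. Then
\begin{equation}\label{rates}
\delta\to0,\qquad T\log\sigma^{-2}\ge(\tfrac13-o(1))K^2,\qquad \tau:=T(1-\sigma^2)\to\infty .
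\end{equation}
The last claim holds because $\tau\ge\frac12\min\{T,T\log\sigma^{-2}\}$.

\paragraph{The models.}
For $\rho\le1$ and $\eta\ge0$, let $\Phi^Q=\rho I_K+\operatorname{diag}(L_m,L_{n-1})$, $X_0=0$ and
\begin{equation}\label{sys}
X_{t+1}=\iota_{m+1}+\Phi^QX_t+\iota_1u_{t+1}+\eta\zeta_{t+1}.
\end{equation}
The first coordinate of $\zeta_t$ is zero and the others are i.i.d.\ standard normal. Under $\PP_0$, $u=(u_1,\dots,u_T)'$ is $N(0,I_T)$ and independent of $\zeta$. Then $\Phi=\Phi^Q$ and $\Lambda_1=0$.

For $\PP_1$, draw $g\sim N(0,\Omega)$ and write $(P_ng)_t=\sum_{j=0}^{n-1}\gamma_j\binom tj$. Set
\[
\lambda_1=(a_1,\dots,a_m,\gamma_1,\dots,\gamma_{n-1})',\qquad
u_{t+1}=\gamma_0+\lambda_1'X_t+w_{t+1},
\]
where $w\sim N(0,\sigma^2I_T)$ and $w$, $g$ and $\zeta$ are independent. Given $g$, this is a VAR with $\Phi=\Phi^Q+\iota_1\lambda_1'$, so $\Lambda_1=\iota_1\lambda_1'$.

The matrix $\Phi$ is block triangular. Its eigenvalues are $\rho$ and the roots of $p$ shifted by $\rho-1$, and they do not depend on $g$. Assumption \ref{as} therefore holds in all the models if $\eta>0$ and $\rho<1$ is close to one. Dividing factors $2,\dots,K$ by $\eta$ makes $\Sigma_v=I_K$ under $\PP_0$ and leaves the quantities in (a) and (b) unchanged. We generate the returns with one common $\psi$, so only the laws of the factors need to be compared.

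\paragraph{Reduction to $\rho=1$, $\eta=0$.}
By (\ref{sys}), the factors are the same function of $(u,\zeta)$ in all models. It is thus enough for (a) to compare the laws of $(u,\zeta)$. For (b), let $f=u-w$. The estimator $\hat\lambda_1$ is the slope in the regression of $u_{t+1}$ on $(1,X_t)$, whose residual sum of squares is at most $\|M_1w\|^2$. Hence
\begin{equation}\label{three}
\begin{gathered}
\lambda_1'G\lambda_1=\|M_1f\|^2,\qquad
\hat\lambda_1'G\hat\lambda_1\ge\|M_1f\|^2+2f'M_1w,\\
T\hat\Sigma_{v,11}\le\|w\|^2 .
\end{gathered}
\end{equation}
Fix $K$ and $T$. Given $(g,\zeta)$, the vector $u$ is nondegenerate Gaussian, with mean and covariance continuous in $(\rho,\eta)$. The law of $(u,\zeta)$ is therefore continuous in total variation at $(\rho,\eta)=(1,0)$. Also, $f$ is pathwise continuous in $(\rho,\eta)$. So we may bound the distance and the right-hand sides of (\ref{three}) at $(1,0)$, and afterwards choose $(\rho,\eta)$ close enough to this point for each $(K,T)$.

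\paragraph{Part (a).}
At $(1,0)$, the paths of the first $m$ factors over $t=0,\dots,T-1$ are $Su,\dots,S^mu$, and factor $m+j$ equals $\binom tj$. Under $\PP_1$, therefore, $u=H(w+P_ng)$. By the definition of $\Omega$,
\[
u^0=H(w+g)\sim N(0,I_T),
\]
which is the law of $u$ under $\PP_0$. Given $g$, the distance between the laws of $w+g$ and $w+P_ng$ is at most $\|M_ng\|/(\sigma\sqrt{2\pi})$. Averaging over $g$ and using Proposition \ref{split}(b), the distance between the laws of $u$ and $u^0$ is at most $\delta/\sqrt{2\pi}\to0$.

\paragraph{Part (b).}
Since $H$ has unit diagonal, $E(w'u^0)=T\sigma^2$. The centered Gaussian vector $u^0-w$ thus has a covariance matrix with trace $T-2T\sigma^2+T\sigma^2=\tau$ and norm at most $(1+\sigma)^2\le4$. So $\|u^0-w\|^2$ has mean $\tau$ and variance at most $8\tau$, and $E\|P_1(u^0-w)\|^2\le4$. Furthermore $f=u^0-w-HM_ng$, and $E\|HM_ng\|^2\le\delta^2$ by Proposition \ref{split}. It follows that
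\[
\|M_1f\|^2=\tau(1+o_p(1)),\qquad \|P_1f\|=O_p(1),\qquad E\|f\|^2=O(\tau).
\]
The sum $f'w=\sum_t(\gamma_0+\lambda_1'X_t)w_{t+1}$ is a martingale with variance $\sigma^2E\|f\|^2$. Hence $f'M_1w=O_p(\sqrt\tau)$. Also $\|w\|^2=T\sigma^2(1+o_p(1))$.

By (\ref{three}), both $\|\lambda_1\|_T^2$ and $\|\hat\lambda_1\|_T^2$ are at least $(1-o_p(1))T(\sigma^{-2}-1)$. By concavity of the logarithm, both values of $\ell_T$ are at least $(1-o_p(1))T\log\sigma^{-2}$. Now (\ref{rates}) completes the proof. \hfill$\square$

\subsection{Proof of Proposition \ref{upper}}

We prove a version that allows unit roots and singular noise, which we also need for Proposition \ref{entry}.

\begin{proposition}\label{gen}
Let $Z_{t+1}=FZ_t+B\xi_{t+1}$ in $\R^d$, where $Z_0$ is nonrandom, the $\xi_t$ are i.i.d.\ standard normal vectors, and $F$ has spectral radius at most one. Let $T\ge12d$, and suppose that $\G=\sum_{t=0}^{T-1}Z_tZ_t'$ has nonsingular expectation. Let $w_t$ be the first coordinate of $\xi_t$, and let $\mathcal R$ be the residual sum of squares from regressing $w_{t+1}$ on $Z_t$. For every $\alpha\in(0,1)$ there is a $C'_\alpha$, depending on $\alpha$ only, such that
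\[
\PP\big(T\log(\|w\|^2/\mathcal R)>C'_\alpha d^2\big)\le\alpha .
\]
\end{proposition}

Proposition \ref{upper} follows by conditioning on $X_0$ and taking $Z_t=(1,X_t')'$, $d=K+1$ and $w_t=v_{1,t}/\Sigma_{v,11}^{1/2}$. Indeed, $1+\|\hat\lambda_1-\lambda_1\|_T^2/T=\|M_1w\|^2/\mathcal R$.

\begin{proof}
Change coordinates so that $E\G=I_d$. For a unit vector $x$, the path $f=(x'Z_t)_{t<T}$ has the form $\bar f+\Theta\xi$, where $\xi$ stacks $\xi_1,\dots,\xi_T$ and $\|\bar f\|^2+\|\Theta\|_F^2=1$. For $0\le s,t<T$, block $(t,s)$ of $\Theta$ is $x'F^{t-s-1}B$ if $s<t$ and zero otherwise. Write $s_1\ge s_2\ge\cdots$ for singular values.

\emph{Step 1: $s_{4d}(\Theta)\ge e^{-9d}s_1(\Theta)$.}
Let $r=e^{d/T}$, and obtain $\tilde\Theta$ by multiplying block $(t,s)$ by $r^{s-t}$. This changes each singular value by a factor between $e^{-d}$ and $e^d$. Let $h(z)=x'(zI_d-F)^{-1}B$, and let $z_*$ maximize $\|h\|$ on $|z|=r$. As $\tilde\Theta$ is a section of the convolution with symbol $h(re^{i\nu})$, we have $s_1(\tilde\Theta)\le\|h(z_*)\|$.

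Put $\tilde F=F/r$, and add to $\tilde\Theta$ the matrix with blocks
\[
r^{-1}x'\tilde F^{\,t}(I_d-\tilde F^{\,T})^{-1}\tilde F^{\,T-1-s}B ,
\]
which has rank at most $d$. The sum is the block circulant obtained by wrapping the convolution modulo $T$. Its singular values are the numbers $\|h(z)\|$ at the $T$ points with $z^T=r^T$. Fewer than $5d$ of these numbers can therefore exceed $s_{4d}(\tilde\Theta)$.

Among the $6d$ such points nearest to $z_*$ we can thus pick $z_1,\dots,z_d$, ordered along the arc, with $\|h(z_j)\|\le s_{4d}(\tilde\Theta)$. They satisfy $|z_j-z_*|\le6\pi dr/T$ and $|z_j-z_l|\ge4r|j-l|/T$. Consequently
\[
\sum_{j=1}^d\prod_{l\ne j}\frac{|z_*-z_l|}{|z_j-z_l|}
\le\sum_{j=1}^d\frac{(3\pi d/2)^{d-1}}{(j-1)!\,(d-j)!}
=\frac{(3\pi d)^{d-1}}{(d-1)!}\le(3\pi e)^d .
\]
Let $\chi$ be the characteristic polynomial of $F$. Its roots are at distance at least $r-1\ge d/T$ from $z_*$, so $|\chi(z_j)/\chi(z_*)|\le(1+6\pi r)^d\le22^d$. The entries of $\chi h$ are polynomials of degree less than $d$. Lagrange interpolation of $\chi h$ now gives
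\[
\|h(z_*)\|\le(66\pi e)^ds_{4d}(\tilde\Theta)\le e^{7d}s_{4d}(\tilde\Theta),
\]
which proves the step.

\emph{Step 2: $\PP(\|f\|\le\theta)\le2(e^{36d}\theta^2)^d$ for $0<\theta\le1$.}
By Markov's inequality, the probability is at most $e^{1/2}$ times
\[
Ee^{-\|f\|^2/(2\theta^2)}=\prod_j\Big(1+\frac{s_j(\Theta)^2}{\theta^2}\Big)^{-1/2}
\exp\Big\{-\frac12\bar f'(\theta^2I_T+\Theta\Theta')^{-1}\bar f\Big\}.
\]
If $s_1(\Theta)^2\ge\theta$, Step 1 bounds this by $(e^{9d}\sqrt\theta)^{4d}$. Otherwise, $\log(1+y)\ge y/(1+y)$ and $\|\bar f\|^2+\|\Theta\|_F^2=1$ bound it by
\[
\exp\{-1/(2\theta^2+2s_1(\Theta)^2)\}\le e^{-1/(4\theta)}\le(8d\theta)^{2d}.
\]
Both bounds are at most $(e^{36d}\theta^2)^d$.

\emph{Step 3: bounds on $\G$.}
Let $\alpha_0=\alpha/4$, $A=(d/\alpha_0)^{1/2}$ and $\theta=\alpha_0e^{-36d}/(10A)$. The unit sphere has a $\theta/(2A)$-net with at most $(5A/\theta)^d$ points. By Step 2, the probability that $x'\G x\le\theta^2$ at one of them is at most $2(\alpha_0/2)^d\le\alpha_0$. Markov's inequality gives $\PP(\tr\G>A^2)\le\alpha_0$ and $\PP(\|w\|^2>T/\alpha_0)\le\alpha_0$. So with probability at least $1-3\alpha_0$,
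\begin{equation}\label{good}
\tfrac14\theta^2I_d\preceq\G\preceq A^2I_d,\qquad \|w\|^2\le T/\alpha_0 .
\end{equation}

\emph{Step 4: a mixture of likelihood ratios.}
For $y>0$, let $\varsigma^2=e^{-y/T}$ and $\varrho=\alpha_0\varsigma^2\theta^2/8$. For fixed $\phi\in\R^d$, the product over $t$ of the ratios of the $N(\phi'Z_t,\varsigma^2)$ and $N(0,1)$ densities at $w_{t+1}$ has mean one. Averaging it over $\phi\sim N(0,\varsigma^2\varrho^{-1}I_d)$ gives a variable $\mathcal L$ of mean one, with
\begin{align*}
2\log\mathcal L={}&y-\log\det(I_d+\G/\varrho)+\|w\|^2\\
&-\varsigma^{-2}\min_\phi\Big\{\sum_t(w_{t+1}-\phi'Z_t)^2+\varrho\|\phi\|^2\Big\}.
\end{align*}
Suppose that (\ref{good}) holds and that $\mathcal R\le\varsigma^2\|w\|^2$. Evaluating at the least squares estimate, the minimum is at most
\[
\mathcal R+\tfrac12\alpha_0\varsigma^2(\|w\|^2-\mathcal R)
\le\varsigma^2\|w\|^2\{1+\tfrac12\alpha_0(1-\varsigma^2)\}
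\le\varsigma^2(\|w\|^2+y/2).
\]
The log determinant is at most $d\log\{1+8A^2/(\alpha_0\theta^2)\}+dy/T\le C''_\alpha d^2+y/12$, for a constant $C''_\alpha$ depending on $\alpha$ only. Hence $2\log\mathcal L\ge5y/12-C''_\alpha d^2$. For $y=C'_\alpha d^2$ with $C'_\alpha$ large, this forces $\mathcal L\ge1/\alpha_0$, an event of probability at most $\alpha_0$.
\end{proof}

\subsection{Proof of Proposition \ref{entry}}

Choose $m\in\{\lfloor K/5\rfloor-1,\lfloor K/5\rfloor\}$ such that $q=K-m$ is even, and let $n=q-m$. Then $2nm-m^2=K^2/5+O(K)$. Take $k$ from Proposition \ref{filter}, with its associated $p$, $a$, $\sigma$ and $\delta$.

\paragraph{Step 1: two values of the coefficient.}
Let $z_1,\dots,z_m$ be the roots of $p$. Comparing the coefficients of $z^m$ in (\ref{fr}) gives $\prod_jz_j=\sigma^2\{1+k(\frac12)k(-\frac12)\}$. For fixed $K$ we have $k(\pm\frac12)=O(1/T)$, so
\[
-a_1=\sum_j(1-z_j)\ge\sum_j(1-|z_j|)\ge1-\prod_j|z_j|=1-\sigma^2+O(T^{-2}).
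\]
By Proposition \ref{filter}, $-a_1>K^2/(6T)$ for large $K$ and all sufficiently large $T$. We call $(a,\sigma)$ design 1.

Design 0 is obtained in the same way from $\vartheta k$, with $0<\vartheta<1$, which replaces $\delta$ by $\vartheta\delta$. As $\vartheta\to0$ with $T$ fixed, $\sigma\to1$ by (\ref{gain}). Every limit point of $p$ is then monic with $|p|=|z-1|^m$ on the circle, so $a\to0$. We fix $\vartheta$ so small that the values of $a_1$ in the two designs differ by at least $K^2/(6T)$.

\paragraph{Step 2: two close mixtures of stationary models.}
For each design, let $x_t\in\R^m$ be the stationary solution of
\[
x_{t+1}=(I_m+L_m+\iota_1a')x_t+\iota_1w_{t+1}+\eta\zeta_{t+1}.
\]
Here the $w_t$ are i.i.d.\ $N(0,\sigma^2)$, and $\zeta_t$ is an independent $m$-dimensional version of the noise in (\ref{sys}). The transition matrix has characteristic polynomial $p$ and is thus stable.

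Let $u_{t+1}=x_{1,t+1}-x_{1,t}$. At $\eta=0$, the vector $u$ is independent of $\zeta=(\zeta_1,\dots,\zeta_T)$ and is as in Proposition \ref{split}(c). By continuity of the covariances, the laws of $(M_nu,\zeta)$ under the two designs are within distance $3\delta^2$ for small $\eta>0$.

Changing $x_0$, or adding to $u$ a polynomial of degree less than $n$, changes each coordinate of the path $(x_t)_{t=0}^T$ by a polynomial of degree less than $n+m=q$. Modulo such polynomials, the path is therefore a function of $(M_nu,\zeta)$, and this function is the same in both designs. So the two laws of the path modulo polynomials are within distance $3\delta^2$.

We now hide the polynomial part. Let $O$ be block diagonal, with $2\times2$ rotations through the angles $j\nu$, $j=1,\dots,q/2$. Let $y_t\in\R^q$ be a stationary VAR, independent of $x$, with transition matrix $\rho O$, $\rho<1$, and standard normal innovations. Let $U$ be an independent $m\times q$ matrix with i.i.d.\ entries uniform on $[-1/K,1/K]$. Put
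\[
X_t=\begin{pmatrix}x_t+Uy_t\\ y_t\end{pmatrix}.
\]
Given $U$, this is an invertible linear transformation of a stationary VAR(1) with nonsingular innovations, and $\Phi_{11}=1+a_1$. Generating returns with the given $\psi$ yields a model in the class, with $\lambda_{11}=1+a_1-\Phi^Q_{11}$. Let $\QQ_0$ and $\QQ_1$ be the mixtures over $U$ for the two designs.

Let $x$ and $Y$ be the matrices with rows $x_t'$ and $y_t'$, $0\le t\le T$, and let $M_Y$ project off the columns of $Y$. Observing the factors is equivalent to observing
\[
Y,\qquad M_Yx,\qquad U'+(Y'Y)^{-1}Y'x .
\]
Fix a small $\nu>0$ and let $\rho\to1$. Then $(1-\rho^2)^{1/2}Y$ converges in law to a matrix of rank $q$, whose column space $\mathcal Y_\nu$ is spanned by the sequences $\cos j\nu t$ and $\sin j\nu t$. Hence $(Y'Y)^{-1}Y'x\to_p0$. As $U$ has a density and is independent of $(x,Y)$, the third component can be replaced by $U'$ at a vanishing cost in total variation.

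The space $\mathcal Y_\nu$ is the solution space of the recursion with characteristic polynomial $\prod_j(z-e^{ij\nu})(z-e^{-ij\nu})$. As $\nu\to0$, it therefore converges to the polynomials of degree less than $q$. Likewise, its span with the constant converges to the polynomials of degree at most $q$.

For $\eta>0$, both laws of $x$ are nondegenerate Gaussian. The distance between their images modulo a $q$-dimensional subspace is then continuous in that subspace. Choosing first $\eta$, then $\nu$ and then $1-\rho$ small enough, we obtain
\begin{equation}\label{tv2}
\TV(\QQ_0,\QQ_1)\le4e^{-2\sqrt n}.
\end{equation}

\paragraph{Step 3: the standard error.}
We claim that there is a $\bar C$, depending on $\epsilon$ only, such that for large $K$ and $T$ these choices can be made with
\begin{equation}\label{sebound}
\QQ_1(\se\le\bar CK/T)\ge1-\epsilon/2 .
\end{equation}
The first innovation has variance at most $1+1/K$, so $\hat\Sigma_{v,11}\le3$ with probability tending to one as $T\to\infty$.

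The number $(G^{-1})_{11}$ is the reciprocal of the residual sum of squares from regressing $x_{1,t}$ on $(1,x_{2,t},\dots,x_{m,t},y_t')$. In the iterated limit of Step 2 it converges in law to $\kappa_T(u)$. Here $\kappa_T(u)$ is the corresponding reciprocal for the regression of $Su$ on $S^2u,\dots,S^mu$ and the polynomials of degree at most $q$. These $K+1$ series are almost surely linearly independent, because $u$ has a density and they are independent for $u=(t^q)_t$. Since $\kappa_T(u)$ depends on $M_nu$ only, Proposition \ref{split}(c) lets us take $u\sim N(0,I_T)$, at a cost of $\delta^2$ in probability.

Let $B_1$ be a Brownian motion and $B_{j+1}(r)=\int_0^rB_j$. Put
\[
Z(r)=(B_1(r),\dots,B_m(r),1,r,\dots,r^q)',\quad
\G_r=\int_0^rZZ',\quad \mathcal M=\int_0^1Z\,dB_1 .
\]
The matrices $\G_r$ are nonsingular for $r>0$, because $B_1$ is nowhere differentiable. By the functional central limit theorem and the convergence of stochastic integrals (Chan and Wei (1988)), as $T\to\infty$,
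\[
T^2\kappa_T(u)\to_d\kappa:=(\G_1^{-1})_{11},
\]
and the explained sum of squares from regressing $u$ on the $K+1$ series converges in law to $W=\mathcal M'\G_1^{-1}\mathcal M$. These series form a linear system with unit eigenvalues driven by $u$. Proposition \ref{gen} therefore gives $\PP(W>C'_\gamma(K+1)^2)\le\gamma$ for every $\gamma\in(0,1)$.

We have $dZ=FZ\,dr+\iota_1dB_1$ with $F$ nilpotent. It\^o's formula gives
\[
Z(1)Z(1)'-Z(0)Z(0)'=F\G_1+\G_1F'+\iota_1\mathcal M'+\mathcal M\iota_1'+\iota_1\iota_1' .
\]
Multiply by $\G_1^{-1}$ and take traces. With $h_r=Z(r)'\G_r^{-1}Z(r)$, the Cauchy-Schwarz inequality yields $h_1\ge\kappa-2\sqrt{\kappa W}$. Therefore
\begin{equation}\label{kap}
\kappa\le2h_1+4W .
\end{equation}

It remains to bound $h_1$. Brownian scaling shows that $h_r$ has the law of $h_1/r$. It also shows that $\log\det\G_2$ has the law of $\log\det\G_1+\Delta$, where $\Delta=\{m(m+1)+(q+1)^2\}\log2$. Moreover, $\log\det\G_2-\log\det\G_1=\int_1^2h_r\,dr\ge0$. By Tonelli's theorem,
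\[
(\log2)\,Eh_1=\int_{\R}\{\PP(\log\det\G_1\le s)-\PP(\log\det\G_2\le s)\}\,ds=\Delta .
\]
Thus $Eh_1\le(K+1)^2$. Together with (\ref{kap}) and the bound on $W$, this shows that $\kappa\le(2/\gamma+4C'_\gamma)(K+1)^2$ with probability at least $1-2\gamma$. Taking $\gamma=\epsilon/8$ proves (\ref{sebound}).

\paragraph{Step 4: conclusion.}
Let $c_\epsilon=1/(12\bar C)$, and take $K$ so large that the bound in (\ref{tv2}) is at most $\epsilon/2$. On the event in (\ref{sebound}), the two values of $\lambda_{11}$ are at least $2c_\epsilon K\,\se$ apart.

A valid interval contains both values with $\QQ_1$-probability at least $1-2\alpha-\epsilon/2$. So the probability bound in (a) holds under $\QQ_1$, and hence in one of its component models.

On the event in (\ref{sebound}), any estimator is at least $c_\epsilon K\,\se$ away from one of the two values. Its probabilities of such an error under $\QQ_0$ and $\QQ_1$ therefore sum to at least $1-\epsilon$. One of them is at least $\frac12-\epsilon$, and the same then holds in one of the component models. This proves (b). \hfill$\square$

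\end{document}
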